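# Long-Time Learning Dynamics of a Linear Autoencoder: The Exact Convergence Rate and a Regime Beyond the Pareto Polygon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow for a linear autoencoder with Gaussian initialization, when the input size $p$ and the hidden size $H$ grow proportionally. Diagram expansions solve this model on most of the boundary of a *Pareto polygon*. They leave open the standard initialization scale, at which all terms of the polygon contribute. For every ratio $H/p\to\phi\ne1$ and every variance of order $1/p$, we prove that the flow escapes all saddles in a time independent of dimension and then converges exponentially. For every $\phi<1$ we compute the convergence exponent exactly. This exponent vanishes as the initialization grows, which points to a regime that the polygon does not contain. For $\phi<2$, a network with large initialization stalls at the loss $\frac p2(1-\frac\phi2)^2$, and learns features only at times proportional to the variance. We derive the effective dynamics of this regime, and obtain two new explicit learning curves.

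## 1 Introduction

**Motivation.** Two-layer linear networks are the usual example of solvable nonlinear training. However, the classical solutions require aligned weights or a scalar imbalance between the layers. Neither condition holds for an ordinary Gaussian initialization with width comparable to dimension. Known linear convergence rates likewise require a small initialization, a large width, or a good initial fit; see Appendix A.

Golikov et al. (2026a) approached the Gaussian case by expanding the loss in time. They identified the large-size regimes with faces of a Pareto polygon ABCDE and formally summed the expansion on most faces. Two faces remained unsolved: the whole polygon, $H\asymp p\asymp\sigma^{-2}$, and Edge AB, $H\asymp p\gg\sigma^{-2}$. Moreover, an expansion at $t=0$ does not tell whether the large-size limit eventually learns the target, or how fast. We answer these questions for both faces, except at the critical ratio $H/p\to1$ inside the polygon.

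**Our contribution and the structure of the paper.**

1. In Section 3 we treat the whole polygon. We prove exponential convergence with constants independent of dimension, and find the exact exponent for every bottleneck ratio. We also show that the diagram series determines the true limit loss at all times.
2. In Section 4 we show that Edge AB, classified as a regime without learning, contains a later stage of *slow feature learning*. We find its plateau, its time scale and its effective equations.
3. In Section 5 we show that Point A splits into several regimes, and solve two new ones explicitly.

## 2 The setting: GF and the imbalance matrix

Let $U,V\in\mathbb R^{H\times p}$ have independent $\mathcal N(0,\sigma^2)$ entries at $t=0$. With unit learning rate, gradient flow (GF) reads

$$\dot U=VE^\top,\qquad \dot V=UE,\qquad E=F-U^\top V,\qquad L=\tfrac12\|E\|_F^2. \tag{1}$$

The target is $F=I$ unless stated otherwise. The minimal loss is then $L_*=\frac12(p-H)_+$. We write $\|\cdot\|$ for the operator norm and set

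$$Z=\begin{pmatrix}U\\V\end{pmatrix},\quad A=UU^\top,\quad B=VV^\top,\quad Q=A-B,\quad \rho=p\sigma^2 .$$

Differentiation shows that the *imbalance* $Q$ is conserved. Limits of random quantities are in probability unless stated otherwise.

**Random matrix facts.** We use the following standard results.

**(R1)** Let $H/p\to\phi$. Then $\|Z(0)\|\le C\sqrt\rho$ with probability at least $1-e^{-p}$. The spectral distribution of $Q/\rho$ converges to the law $\mu_\phi$ of a difference of two free Marchenko–Pastur variables (Voiculescu, 1991). The extreme eigenvalues converge to the edges $\pm\kappa$ of this symmetric law (Collins & Male, 2014). For $\phi<2$ it has no atoms (Bercovici & Voiculescu, 1998).

The $R$-transform of $\mu_\phi$ is $(1-\phi g)^{-1}-(1+\phi g)^{-1}$. The support formula of Silverstein & Choi (1995) therefore gives

$$\kappa=\min_{0<y<1}\Big(\frac\phi y+\frac{2y}{1-y^2}\Big)=\frac14\big(\sqrt{1+4\phi}-1\big)^{1/2}\big(\sqrt{1+4\phi}+3\big)^{3/2}. \tag{2}$$

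**(R2)** Let $H\to\infty$ and $H/p\to0$. Then $\|Z(0)Z(0)^\top-\rho I\|=O(\sigma^2\sqrt{pH})$. The spectral distribution of $Q/(\sigma^2\sqrt{8pH})$ converges to the semicircle law on $[-1,1]$, by Bai & Yin (1988) and asymptotic freeness.

**(R3)** Let $\Pi,\Pi'$ be independent uniformly random projections in $\mathbb R^p$, of ranks $hp+o(p)$. The squared singular values of $\Pi\Pi'$ have a limit law $\nu$. By multiplicativity of the $S$-transform, $M(z)=\int\frac{zx}{1-zx}\,d\nu(x)$ satisfies $z(h+M)^2=M(1+M)$ for $0<z<1$.

## 3 Exact convergence rate: the whole polygon

Define $\gamma(q)=2\big(\sqrt{q^2+4}-q\big)$.

**Theorem 1.** *Let $H/p\to\phi\in(0,\infty)\setminus\{1\}$, and fix $\rho=p\sigma^2>0$. There is a constant $C=C(\phi,\rho)$ such that the following hold.*

*(a) For large $p$, with probability at least $1-2e^{-p}$,*

$$L(t)-L_*\le C\,p\,e^{-\gamma(\|Q\|)\,t}\qquad\forall t\ge0. \tag{3}$$

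*(b) $L(t)/p$ converges, uniformly on $[0,\infty)$, to a deterministic real-analytic function $\ell(t)$. Its Taylor series at $0$ is the termwise limit of the diagram expansion of $\mathbb E[L(t)]/p$.*

*(c) If $\phi<1$, then*

$$\boxed{\lim_{t\to\infty}-\frac1t\ln\Big(\ell(t)-\frac{1-\phi}2\Big)=2\Big(\sqrt{\kappa^2\rho^2+4}-\kappa\rho\Big).} \tag{4}$$

See Appendices C and D for the proof.

As $\phi\to0$, the exponent (4) tends to $4$, in agreement with the solution for Edge EA in Golikov et al. (2026a). Inside the polygon it is always smaller. For example, $H=p/2$ and $\sigma^2=1/p$ give approximately $1.55$. For large $\rho$ it behaves as $4/(\kappa\rho)$. Thus a larger initialization makes the final convergence of a bottleneck autoencoder slower.

**Idea of the proof.** The main difficulty is to show that not even one of the $\min(p,H)$ learnable directions lingers near a saddle. Two trajectories can separate as fast as $e^t$. However, the weights along an unlearned input direction decay at least as fast as $e^{-t}$. These rates cancel exactly, and a monotone quadratic form supplies the additional decay needed to close the estimate. As a result, the stuck states form a thin set inside suitable families of rank-one perturbations. Using rank-one families keeps all probabilistic losses of order $e^{O(p)}$ rather than $e^{O(p^2)}$.

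## 4 Slow feature learning: Edge AB

In this section the target $F$ is any deterministic matrix with $\|F\|\le1$.

For $H\le2p$, the matrix $Q$ is almost surely invertible. Rotate the hidden space so that $Q=\operatorname{diag}(\Lambda_+,-\Lambda_-)$, with $\Lambda_\pm$ positive diagonal matrices of sizes $H_\pm$. Split the rows accordingly into $U_\pm$ and $V_\pm$. Let $\Pi_U$ and $\Pi_V$ project onto the orthogonal complements of the row spaces of $U_+$ and $V_-$. We call the following system the *slow flow*:

$$\Lambda_+\dot U_+=U_+F\Pi_VF^\top\Pi_U,\qquad \Lambda_-\dot V_-=V_-F^\top\Pi_UF\Pi_V. \tag{5}$$

**Theorem 2.** *In (a)–(c), let $H/p\to\phi\in(0,2)$ and let $\rho\to\infty$ at any speed.*

*(a) If $t\ge1$ and $t/\rho\to0$, then*

$$L(t)=\tfrac12\big(1-\tfrac\phi2\big)^2\|F\|_F^2+o(p). \tag{6}$$

*(b) We have $\sup_{t\ge1}\|E-\Pi_UF\Pi_V\|_F^2=o(p)$. For fixed $\tau>0$, the weights satisfy (5) up to errors whose squared Frobenius norm, averaged over $1\le t\le\tau\rho$, is $o(p\rho)$.*

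*(c) Let $F=I$, fix $\tau>0$, and put $u=e^{4\tau/\kappa}-1$. Then*

$$L(\tau\rho)\le\frac p4\,\frac{(2-\phi)^2}{1+(\phi-1)u+\sqrt{(1+(\phi-1)u)^2+(2-\phi)^2u}}+o(p). \tag{7}$$

*In particular, $L(t)=L_*+o(p)$ whenever $t/\rho\to\infty$.*

*(d) Fix $H\le2p$, take $Z(0)=\sigma Z_1$ with $Z_1$ standard Gaussian, and let $\sigma\to\infty$. Almost surely, for every $\tau>0$, the pair $\sigma^{-1}(U_+,V_-)(\sigma^2\tau)$ converges to a solution of (5), with $\Lambda_\pm$ computed from $Z_1$. The loss converges to $\frac12\|\Pi_UF\Pi_V\|_F^2$. This solution starts at $(\Lambda_+^{1/2}X^\top,\Lambda_-^{1/2}Y^\top)$, where, given $Q$, the matrices $X,Y$ are independent uniformly random orthonormal frames.*

See Appendix E for the proof. In (b), $p\rho$ is the natural scale of the squared right-hand sides of (5).

**Interpretation of learning.** Free evolution splits the hidden directions into two groups. One keeps only its decoder weights $U_+$, and the other only its encoder weights $V_-$. The small remaining weights quickly perform a linear regression on these features, leaving the residual $\Pi_UF\Pi_V$. This gives the plateau (6).

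Starting from the state in (d), the flow (5) is gradient flow on $\frac12\|\Pi_UF\Pi_V\|_F^2$ with respect to the features. By (b), the loss can leave the plateau only if the feature subspaces rotate by a macroscopic amount. Hence a large initialization does not make training lazy when $\phi<2$. For $\phi>2$, in contrast, the loss decays at a rate proportional to $\rho$ (Min et al., 2021).

## 5 Exact solutions: Point A

At Point A, where $H/p\to0$ and $\rho\to\infty$, the later dynamics depends on the size of the imbalance, $r=\sigma^2\sqrt{8pH}$. This parameter is absent from the leading diagrams.

**Theorem 3.** *Let $H\to\infty$ and $H/p\to0$.*

*(a) If $\rho\to\infty$ and $r$ stays bounded, then for fixed $t>0$,*

$$L(t)=L_*+\frac H\pi\int_{-1}^1\frac{\omega^2\sqrt{1-x^2}}{\sinh^2(2\omega t)}\,dx+o(H),\qquad \omega=\sqrt{1+\frac{r^2x^2}4}. \tag{8}$$

*(b) If $\sigma\to\infty$ before the sizes grow, then for fixed $\tau>0$,*

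$$L(\tau r)-L_*\sim\frac{H^2}{2p}\left(\frac2\pi\int_0^1e^{-2\tau/x}\sqrt{1-x^2}\,dx\right)^2. \tag{9}$$

See Appendix F for the proof. At $r=0$, Eq. (8) is the large-$\rho$ limit of the known solution for Edge EA. The scaling $r\asymp1$ means $pH\sigma^4\asymp1$, so it is an underparameterized counterpart of the NTK edge BC. Eq. (9) solves the slow regime for a narrow network.

## 6 Discussion

**Summary.** At the standard initialization scale, a large linear autoencoder with $\phi\neq1$ learns its target at a dimension-free exponential rate. For a bottleneck, that rate is determined exactly by the spectral edge of the imbalance. At large initialization, the same matrix produces learning regimes that the leading Taylor coefficients do not distinguish.

**Future work.** We have not found a formula for the entire curve $\ell(t)$. Theorem 1 excludes $\phi=1$, and for $\phi>1$ it only bounds the exponent from below. Its proof uses the identity target essentially. In the slow regime at fixed $\phi$, we have not proved that the large-size limit curve is unique; Theorem 2 constrains every subsequential limit.

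## A Literature overview

### A.1 Exact solutions

Saxe et al. (2013) solve the flow for aligned weights. For scalar $Q$ it reduces to a Riccati equation (Fukumizu, 1998; Tarmoun et al., 2021; Dominé et al., 2025), whose proportional limit is studied by Martin et al. (2026). The diagram method is due to Yarotsky et al. (2026). They and Golikov et al. (2026b) obtain proportional-limit solutions for tied weights, where there is no imbalance.

### A.2 Convergence and saddle points

Linear rates are known under an initial margin (Arora et al., 2019), under sufficient imbalance or margin (Min et al., 2021), and for small initialization (Ye & Du, 2021). See also Zhang & Peyré (2026) for rates based on conserved spectral data. Our conversion of a margin into a rate, through Eq. (11), follows the approach of Min et al. The new step is that a margin appears in bounded time at every fixed $\rho$.

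Saddles are avoided almost surely (Lee et al., 2017), but escape can take exponential time in general (Du et al., 2017). Jin et al. (2017) compare two stuck trajectories near a single saddle, for an algorithm with injected noise. We use this comparison idea globally and without noise. The Rayleigh quotient argument in Appendix D goes back to Agmon & Nirenberg (1967).

### A.3 Two time scales

Eliminating linear parameters from a least-squares problem is the variable projection method of Golub & Pereyra (1973). Kunin et al. (2024) find delayed feature learning when the layers are deliberately initialized at different scales. In Theorem 2 the layers have equal variance, and the separation arises from the spectrum of $Q$.

## B Deterministic estimates

Eq. (1) implies

$$\dot E=-U^\top UE-EV^\top V. \tag{10}$$

The nonzero eigenvalues of $A^{1/2}BA^{1/2}$ are the squared nonzero singular values of $U^\top V$. If $Ae=\alpha e$ and $|e|=1$, then

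$$e^\top A^{1/2}BA^{1/2}e=\alpha(\alpha-e^\top Qe). \tag{11}$$

The same holds with $A,B$ exchanged and $Q$ replaced by $-Q$.

**Lemma 1.** *For any target $F$:*

*(i) Every singular value of $E$ is non-increasing, and $\|E(t)\|\le\|F\|+\frac1{2t}$. If $F=I$, then also $\|E(t)\|\le1+\|E(0)\|e^{-2t}$.*

*(ii) Both $\alpha=\|A\|$ and $\alpha=\|B\|$ satisfy $\alpha(\alpha-\|Q\|)\le\|U^\top V\|^2$.*

*(iii) Any two trajectories satisfy $\frac d{dt}\|Z-Z'\|_F\le\frac12(\|E\|+\|E'\|)\|Z-Z'\|_F$.*

*Proof.* (i) The matrix $E(t)$ is analytic, so its ordered singular values are continuous and piecewise analytic. Let $s$ be one of them, with unit vectors satisfying $E\chi=s\psi$ and $E^\top\psi=s\chi$. By (10), for almost all $t$,

$$\dot s=-sR,\qquad R=|U\psi|^2+|V\chi|^2. \tag{12}$$

Moreover, $R\ge2|\psi^\top U^\top V\chi|\ge2(s-\|F\|)$. So $y=s-\|F\|$ obeys $\dot y\le-2y(y+\|F\|)$ while it is positive. Both bounds follow.

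(ii) Apply (11) to a top eigenvector.

(iii) Let $\Delta$ denote differences between the trajectories, and let bars denote averages. The following identities are exact:

$$\Delta E=-\Delta U^\top\bar V-\bar U^\top\Delta V,\qquad \Delta\dot U=\Delta V\bar E^\top+\bar V\Delta E^\top,\qquad\Delta\dot V=\Delta U\bar E+\bar U\Delta E.$$

Hence $\langle\Delta Z,\Delta\dot Z\rangle=2\langle\Delta U^\top\Delta V,\bar E\rangle-\|\Delta E\|_F^2\le\|\bar E\|\|\Delta Z\|_F^2$. ∎

**Lemma 2.** *Let $F=I$ and $0<\beta\le\|A\|^{-1}+\|B\|^{-1}$. Every singular value $s\le1$ of $E$ satisfies*

$$\dot s\le-\frac{\beta s(1-s^2)}{1+\beta s}.$$

*Proof.* We have $U^\top V\chi=\chi-s\psi$ and $V^\top U\psi=\psi-s\chi$. Both vectors have squared norm $1+s^2-2s\,\psi\cdot\chi$. Since $\psi\cdot\chi=s+U\psi\cdot V\chi\le s+R/2$, this squared norm is at least $1-s^2-sR$. Therefore $R\ge\beta(1-s^2-sR)$. Solve for $R$ and use (12). ∎

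## C Escape from saddles in bounded time

We work under the assumptions of Theorem 1. Constants $C,c>0$ do not depend on $p$. Call a trajectory *regular* if $\|Z(0)\|$ obeys the bound in (R1). By Lemma 1, regular trajectories satisfy

$$\|Z(t)\|\le C,\qquad\|E(t)\|\le1+Ce^{-2t}. \tag{13}$$

Let $s(t)$ be the $\min(p,H)$-th smallest singular value of $E(t)$. For a horizon $T\ge1$ put $\delta=e^{-C_0T}$, with $C_0\ge1$ fixed below. Call a regular trajectory *stuck* if $s(T)^2\ge1-\delta^2$.

**Proposition 1.** *There is a $T$, independent of $p$, such that for large $p$ the trajectory is stuck with probability at most $e^{-p}$.*

### C.1 Two kinds of decaying solutions

The flow can be written as

$$\dot Z=\mathcal MZ,\qquad\mathcal M=\begin{pmatrix}-B&I\\I&-A\end{pmatrix},\qquad\|\mathcal M\|\le C.$$

In this subsection all trajectories are regular, and constants are independent of $T$ and $T_0$.

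Call a unit vector $g\in\mathbb R^p$ *unlearned* if $|E(T)g|\ge1-e^{-2T}$.

**Lemma 3.** *If $g$ is unlearned, then $|Z(t)g|\le Ce^{-t}$ on $[0,T]$.*

*Proof.* Solve $\dot\psi=U^\top U\psi$ and $\dot\chi=V^\top V\chi$ backwards from $\chi(T)=g$ and $\psi(T)=E(T)g/|E(T)g|$. Both norms are non-decreasing, hence at most $1$.

By (10), $\psi^\top E\chi$ is constant, and it is at least $1-e^{-2T}$. Together with (13), this gives $|\psi(t)|^2,|\chi(t)|^2\ge1-Ce^{-2t}$. The derivatives of these squared norms are $2|U\psi|^2$ and $2|V\chi|^2$. Thus

$$\int_t^T\big(|U\psi|^2+|V\chi|^2\big)\le Ce^{-2t}. \tag{14}$$

Applying Cauchy–Schwarz on unit intervals, we get $|\psi(t)-\psi(T)|+|\chi(t)-g|\le Ce^{-t}$.

At some time in $[T-1,T]$, the integrand in (14) is at most $Ce^{-2T}$. At that time $\psi\cdot\chi=\psi^\top E\chi+U\psi\cdot V\chi\ge1-Ce^{-2T}$, so $|\psi-\chi|\le Ce^{-T}$.

It follows that both $\psi(t)$ and $\chi(t)$ lie within $Ce^{-t}$ of $g$. Now (14) gives $\int_t^T|Zg|^2\le Ce^{-2t}$. The pointwise bound follows because $Zg$ solves a linear equation with bounded coefficients. ∎

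Next, consider solutions $\Xi=(\xi,\zeta)\in\mathbb R^{2H}$ of the adjoint equation $\dot\Xi=-\mathcal M\Xi$. For each of them, the vector $w=Z^\top\Xi$ is constant. Define

$$J=\begin{pmatrix}A&I\\I&0\end{pmatrix},\qquad\Psi=\Xi^\top J\Xi=|U^\top\xi|^2+2\,\xi\cdot\zeta.$$

The matrix $J$ has $H$ positive and $H$ negative eigenvalues. Call a nonzero solution $\Xi$ *dormant* if $|w|^2\le\delta^2\Psi(T)$.

**Lemma 4.** *If $C_0$ is large enough, every dormant $\Xi$ satisfies, for $0\le t_0\le t\le T$,*

$$|w|\le e^{-T}|\Xi(t_0)|,\qquad|\Xi(t)|\le Ce^{-c(t-t_0)}|\Xi(t_0)|.$$

*Proof.* The equations are $\dot\xi=B\xi-\zeta$ and $\dot\zeta=A\zeta-\xi$. They give

$$\tfrac d{dt}(U^\top\xi)=V^\top\xi-U^\top\zeta,\qquad\tfrac d{dt}(\xi\cdot\zeta)=\xi^\top(A+B)\zeta-|\Xi|^2.$$

Using $U^\top\xi=w-V^\top\zeta$, we obtain

$$\dot\Psi=-2|\Xi|^2+2\,w\cdot V^\top\xi.$$

For every $t\le T$ we have $|w|\le C\delta|\Xi(T)|\le C\delta e^{CT}|\Xi(t)|$. For large $C_0$, this proves the first claim and also gives $\dot\Psi\le-|\Xi|^2\le-c\Psi$. Since $\Psi(T)\ge0$,

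$$\int_t^T|\Xi|^2\le\Psi(t)\le Ce^{-c(t-t_0)}|\Xi(t_0)|^2.$$

Boundedness of $\mathcal M$ again turns this into a pointwise bound. ∎

**Lemma 5.** *Let $T_0\le T$. Let $\Xi$ be dormant for a trajectory $Z$, with $|\Xi(T_0)|=1$. Let $g$ be unlearned for a trajectory $Z'$. Then $D=Z'(T_0)-Z(T_0)$ satisfies*

$$|\Xi(T_0)^\top Dg|\le Ce^{-T_0}\|D\|_F+Ce^{-T}.$$

*Proof.* We have $\frac d{dt}(\Xi^\top Z'g)=\Xi^\top(\mathcal M'-\mathcal M)Z'g$. Lemma 1(iii) and (13) give $\|\mathcal M'-\mathcal M\|\le Ce^{t-T_0}\|D\|_F$ for $t\geq T_0$. By Lemmas 3 and 4, the derivative is bounded in absolute value by

$$Ce^{-c(t-T_0)}\cdot e^{t-T_0}\|D\|_F\cdot e^{-t}.$$

Its integral over $[T_0,T]$ is at most $Ce^{-T_0}\|D\|_F$. Finally, $|\Xi(T)^\top Z'(T)g|\le Ce^{-T}$ and $|\Xi(T_0)^\top Z(T_0)g|\le|w|\le e^{-T}$. ∎

**Lemma 6.** *Let $d=|p-H|$.*

*(i) If $H<p$, every trajectory has a $d$-dimensional subspace whose unit vectors are unlearned. Every stuck trajectory has a dormant solution.*

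*(ii) If $H>p$, every trajectory has a $d$-dimensional space of dormant solutions. Every stuck trajectory has an unlearned vector.*

*Proof.* All matrices are evaluated at time $T$.

(i) On $\ker V$ we have $Eg=g$, which proves the first claim. For the second, note that $I-E^\top E=Z^\top J^{-1}Z$. Let $n_+$ denote the number of positive eigenvalues. The two Schur complements of

$$\begin{pmatrix}-J&Z\\Z^\top&-\delta^2I\end{pmatrix}$$

give

$$H+n_+(I-E^\top E-\delta^2I)=n_+(\delta^{-2}ZZ^\top-J).$$

For a stuck trajectory, the left side is less than $2H$. Hence some $\Xi\ne0$ satisfies $|Z^\top\Xi|^2\le\delta^2\,\Xi^\top J\Xi$.

(ii) Intersect $\ker Z^\top$, of dimension at least $2H-p$, with the positive spectral subspace of $J$. The intersection has dimension at least $H-p$. For the second claim, take a top right singular vector of $E$. ∎

### C.2 Proof of Proposition 1

We estimate the probability through the state at an intermediate time $T_0$.

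**Rank-one slices.** If $H<p$, take a $\frac12$-net of the unit sphere in $\mathbb R^{2H}$. For a net point $v$, let $\mathcal B_v$ be the set of states $Z(T_0)$ of stuck trajectories having a dormant solution with $|\Xi(T_0)|=1$ and $\Xi(T_0)\cdot v\ge\frac12$. We slice the weight space by translates of $\{vx^\top:x\in\mathbb R^p\}$.

If $H>p$, take the net in $\mathbb R^p$. Define $\mathcal B_v$ by the existence of an unlearned $g$ with $g\cdot v\ge\frac12$, and slice by translates of $\{xv^\top:x\in\mathbb R^{2H}\}$.

In both cases, Lemma 6 shows that at most $e^{Cp}$ compact sets $\mathcal B_v$ cover all stuck states. Each slice is a Euclidean space of dimension $n\le Cp$.

Let $\mathcal S$ be the intersection of $\mathcal B_v$ with one slice. By Lemmas 5 and 6, every $b\in\mathcal S$ has an orthogonal projection $P_b$ of rank $d$ such that

$$|P_b(b'-b)|\le\eta|b'-b|+Ce^{-T}\quad\forall b'\in\mathcal S,\qquad\eta=Ce^{-T_0}. \tag{15}$$

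For $H<p$, the range of $P_b$ is the unlearned subspace of $b$. For $H>p$, it is the space of dormant solutions of $b$, evaluated at $T_0$.

**Volume in a slice.** Since $d\ge cp$, we can fix $T_0$, independently of $p$, so that $13^n\eta^d\le e^{-p}$. From now on, constants may depend on $T_0$ but not on $T$.

Suppose $\eta R\ge Ce^{-T}$. By (15), the part of $\mathcal S$ within distance $R$ of $b$ lies in a product of two balls. One has dimension $n-d$ and radius $R$; the other has dimension $d$ and radius $2\eta R$.

Cover each factor by balls of radius $\eta R/3$. This gives at most $13^n\eta^{d-n}$ cells of diameter less than $\eta R$. So this part of $\mathcal S$ is covered by that many balls of radius $\eta R$ centered in $\mathcal S$. Their total volume is at most $e^{-p}$ times the volume of the original ball.

Starting from any fixed radius $R_0$, we can repeat this step at least $cT-C$ times. Hence $\mathcal S$ occupies a fraction at most $e^{(C-cT)p}$ of each ball of radius $R_0$ centered in $\mathcal S$.

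**Density in a slice.** The vector field (1) has divergence $-p\|Z\|_F^2$. By Liouville's formula, the density $f$ of $Z(T_0)$ satisfies

$$\ln f=\text{const}-\frac{p}{2\rho}\|Z(0)\|_F^2+p\int_0^{T_0}\|Z(t)\|_F^2\,dt. \tag{16}$$

On sets bounded in operator norm, the vector field is Lipschitz in both the operator norm and the nuclear norm $\|\cdot\|_*$, uniformly in $p$. These norms coincide on differences within a slice, because such differences have rank one.

Therefore, for a small fixed $R_0$, the backward flow from each of our balls exists down to time $0$. It stays within nuclear distance $C$ of the trajectory through the center. Since

$$\big|\|Z\|_F^2-\|Z'\|_F^2\big|\le\|Z+Z'\|\,\|Z-Z'\|_*,$$

the function $\ln f$ varies by at most $Cp$ on such a ball.

**Conclusion.** Cover $\mathcal S$ by balls centered at a maximal $R_0$-separated subset. Every point lies in at most $3^n$ of them. The two preceding steps give

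$$\int_{\mathcal S}f\le e^{(C-cT)p}\int_{\text{slice}}f.$$

Integrate over the slices and sum over the net. The probability of being stuck is at most $e^{(C-cT)p}$. Choosing $T$ large finishes the proof. ∎

## D Loss evolution for the whole polygon

By (R1) and Proposition 1, with probability at least $1-2e^{-p}$ the trajectory is regular and not stuck. Call such trajectories *good*. For them, Lemma 2 and (13) give

$$s(t)\le\min\big(1-c,\;Ce^{-ct}\big),\qquad t\ge T. \tag{17}$$

Put $a=\gamma(\|Q\|)/4$. This is the positive root of $a(a+\|Q\|)=1$, so $c\le a\le1$.

### D.1 Proof of Theorem 1(a)

On $[0,T]$ the claim follows from $L\le Cp$. Let $t\ge T$.

Suppose $H>p$. Then $s=\|E\|$, and Lemma 1(ii) gives $\|A\|,\|B\|\le(1+s)^2/a$. Lemma 2 yields $\dot s\le-(2a-Cs)s$. Since $\int s\le C$ by (17), we get $s\le Ce^{-2at}$. This proves (3).

Suppose $H<p$. On an $H$-dimensional subspace we have $|U^\top Vx|\ge(1-s)|x|$. Hence $A^{1/2}BA^{1/2}\succeq(1-s)^2I$. Applying (11) to bottom eigenvectors gives

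$$A,B\succeq(1-s)^2a\,I. \tag{18}$$

Let $P_U$ project onto the row space of $U$. Since $(I-P_U)E=I-P_U$, we have $\|P_UE\|_F^2=2(L-L_*)$. The analogous identity holds for $V$. Therefore

$$-\dot L=\|UE\|_F^2+\|VE^\top\|_F^2\ge4a(1-s)^2(L-L_*).$$

Integrating and using (17) proves (3). ∎

### D.2 Proof of Theorem 1(b)

By (13), Picard iteration converges uniformly in operator norm in a complex disc around every $t\ge0$. The radius and the speed of convergence do not depend on $t$ or $p$.

Thus, in a complex neighborhood of any bounded time interval, $L/p$ is uniformly approximated by normalized traces of polynomials in the initial weights and their transposes. By Wick's formula, such traces converge in probability to the limits of their expectations. So $L/p$ converges locally uniformly to a deterministic analytic function $\ell$.

The derivatives at $0$ converge too. They are themselves traces of polynomials, and their expectations are exactly the coefficients of the diagram expansion. Finally, (3) extends the convergence uniformly to $[0,\infty)$. ∎

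### D.3 Proof of Theorem 1(c)

Write $\gamma=\gamma(\kappa\rho)<4$. By (3) and (R1), $\ell(t)-\frac{1-\phi}2\le Ce^{-\gamma t}$. We prove the matching lower bound.

**Closed equations.** Put $N=UV^\top$ and $G=I-N$. Eq. (1) gives

$$\dot A=\dot B=2I-G-G^\top-AB-BA,\qquad\dot G=-BG-GA. \tag{19}$$

For two solutions with the same $Q$, the differences $x=G-G'$ and $y=A-A'$ obey

$$\dot x=-Bx-xA-yG'-G'y,\qquad\dot y=-(A'+B)y-y(A'+B)-x-x^\top. \tag{20}$$

There is a stationary solution

$$G=0,\qquad A_*=\tfrac12\big(Q+\sqrt{Q^2+4I}\big),\qquad B_*=A_*^{-1}.$$

For a good trajectory, (18) and (19) show that $\|G\|$ decays exponentially. Then (20), with the stationary solution as the primed one, gives

$$\|G(t)\|+\|A(t)-A_*\|\le Ce^{-ct}. \tag{21}$$

Fix $\varepsilon>0$ with $\gamma/2+2\varepsilon<2$. Let $\mathcal V$ be the spectral subspace of the symmetric operator $\mathcal Hx=B_*x+xA_*$ for eigenvalues at most $\gamma/2+\varepsilon$. Since $\pm\kappa$ lie in the support of $\mu_\phi$, we have $\dim\mathcal V\ge c_\varepsilon p^2$ with probability tending to one. We add this to the definition of a good trajectory.

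**Coordinates at a late time.** Fix a large time $T_1$, independent of $p$. At this time put $\Sigma=V(I-P_U)V^\top$, so that

$$Q=A-N^\top A^{-1}N-\Sigma.$$

For two good states with the same $Q$ and $\Sigma$,

$$y+N^\top A^{-1}yA'^{-1}N=N^\top A'^{-1}N-N'^\top A'^{-1}N'.$$

By (21), the operator acting on $y$ is within $Ce^{-cT_1}$ of $y\mapsto y+B_*yB_*$, whose eigenvalues are at least $1$. Hence $\|y(T_1)\|_F\le C_1\|x(T_1)\|_F$, with $C_1\ge2$ independent of $T_1$.

For the same reason, at fixed $\Sigma$ the map $(A,N)\mapsto(Q,G)$ is injective on good states, and its Jacobian has absolute value at least $e^{-Cp^2}$.

**Slow differences persist.** Suppose also that $0\ne x(T_1)\in\mathcal V$. We claim that

$$\|x(t)\|_F\ge e^{-(\gamma/2+2\varepsilon)t}\|x(T_1)\|_F,\qquad t\ge T_1. \tag{22}$$

Let $k=\|y\|_F/\|x\|_F$. As long as $k\le2C_1$, Eqs. (20) and (21) give $\dot x=-\mathcal Hx+e$ with $\|e\|_F\le Ce^{-ct}\|x\|_F$. The Rayleigh quotient $\lambda=\langle x,\mathcal Hx\rangle/\|x\|_F^2$ satisfies

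$$\dot\lambda=\frac{-2\|(\mathcal H-\lambda)x\|_F^2+2\langle(\mathcal H-\lambda)x,e\rangle}{\|x\|_F^2}\le\frac{\|e\|_F^2}{2\|x\|_F^2}.$$

For large $T_1$, it follows that $\frac d{dt}\ln\|x\|_F\ge-\gamma/2-2\varepsilon>-2$.

Next, $A_*+B_*\succeq2I$ implies $A'+B\succeq\frac32I$. So $\frac d{dt}\|y\|_F\le-3\|y\|_F+2\|x\|_F$, and therefore $\dot k\le2-k$. Thus $k\le C_1$ for all $t\ge T_1$, which proves (22).

**Fast convergence is improbable.** Fix $t>T_1$. Let $\mathcal A$ be the set of good states at time $T_1$ for which

$$\|G(t)\|_F\le\sqrt p\,e^{-(\gamma/2+3\varepsilon)t}.$$

By (16), with $T_1$ in place of $T_0$, the density of $Z(T_1)$ on $\mathcal A$ is at most $e^{Cp^2}$ times the initial Gaussian density. It suffices to bound the Gaussian measure of $\mathcal A$.

Under that measure, $\Sigma$ is independent of $(A,N)$. The matrix $A$ is Wishart, and $A^{-1/2}N$ is an independent matrix of i.i.d. $\mathcal N(0,\sigma^2)$ entries. Let $n=H^2+H(H+1)/2$. By Stirling's formula, the density of $(A,N)$ is at most $p^{n/2}e^{Cp^2}$ where $cI\preceq A\preceq CI$. After conditioning on $\Sigma$ and restricting to good states, the same bound holds for $(Q,G)$.

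In these coordinates, $\mathcal A$ lies in a ball of radius $C\sqrt p$. For fixed $Q$, Eq. (22) shows that it meets each translate of $\mathcal V$ in a set of diameter at most $2\sqrt p\,e^{-\varepsilon t}$.

A ball of radius $R\sqrt p$ in dimension $j\le n$ has volume at most $R^jp^{-j/2}e^{Cp^2}$. Fubini's theorem therefore gives

$$\mathbb P\big(Z(T_1)\in\mathcal A\big)\le\exp\big((C-\varepsilon c_\varepsilon t)p^2\big),$$

with $C$ independent of $t$. For every sufficiently large fixed $t$, this tends to zero.

Finally, $GU=UE^\top=U(P_UE)^\top$. Together with (18), this gives $\|G\|_F^2\le C(L-L_*)$. Hence $\ell(t)-\frac{1-\phi}2\ge c\,e^{-(\gamma+6\varepsilon)t}$ for all large $t$. Letting $\varepsilon\to0$ proves (4). ∎

## E Loss evolution for Edge AB

We prove Theorem 2. Constants are now independent of $\rho$.

By (R1) and Lemma 1, with probability tending to one, $\|Z(t)\|\le C\sqrt\rho$ for all $t$. Let $n_\varepsilon$ count the eigenvalues of $Q$ in $[-\varepsilon\rho,\varepsilon\rho]$. By (R1), $H_\pm/p\to\phi/2$, and $n_\varepsilon/p$ tends to zero if first $p\to\infty$ and then $\varepsilon\to0$.

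**The residual.** Since $U^\top V=U_+^\top V_++U_-^\top V_-$, we have exactly $\Pi_UE\Pi_V=\Pi_UF\Pi_V$. Also $U_+U_+^\top\succeq\Lambda_+$ and $V_-V_-^\top\succeq\Lambda_-$. Separating the rows with eigenvalue at most $\varepsilon\rho$ gives

$$\|(I-\Pi_U)E\|_F^2+\|E(I-\Pi_V)\|_F^2\le n_\varepsilon\|E\|^2+\frac{\|\dot Z\|_F^2}{\varepsilon\rho}. \tag{23}$$

For $t\ge\frac12$ we have $\|E\|\le2$, and so $\int_{1/2}^\infty\|\dot Z\|_F^2\le L(\frac12)\le2p$. Lemma 1(iii), applied to time shifts, shows that $\|\dot Z\|_F$ grows at rate at most $2$. Hence $\|\dot Z\|_F^2\le Cp$ for $t\ge1$. Now (23) proves the first claim of (b).

**The slow equations.** Eq. (1) gives the exact identities

$$A\dot U=UFE^\top-\dot VE^\top,\qquad B\dot V=VF^\top E-\dot UE. \tag{24}$$

For $t\ge1$, the matrix $(A+B)^2-Q^2=2(AB+BA)$ has norm at most $C\rho$. The inequality $\|\sqrt S-\sqrt{S'}\|\le\|S-S'\|^{1/2}$ for positive semidefinite matrices then gives

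$$\|A-\operatorname{diag}(\Lambda_+,0)\|=\|B-\operatorname{diag}(0,\Lambda_-)\|\le C\sqrt\rho.$$

By (24), the errors in (5) have Frobenius norm at most

$$C\sqrt\rho\,\big(\|\dot Z\|_F+\|E-\Pi_UF\Pi_V\|_F\big).$$

Squaring and averaging over time completes the proof of (b).

**The initial features.** Cauchy–Schwarz gives $\int_t^{2t}\|\dot Z\|_F\le\sqrt{tL(t)}$. Summing over dyadic intervals and using Lemma 1(i), we get

$$\|Z(t_2)-Z(t_1)\|_F\le C\sqrt p\,\big(t_1^{-1/2}+\|F\|\,t_2^{1/2}\big),\qquad 0<t_1<t_2. \tag{25}$$

Let $Z^0$ be the flow with zero target and the same initialization. By (25), it has a limit $Z^0(\infty)$. There $U^\top V=0$, so $AB=0$. Consequently

$$U_+^0(\infty)=\Lambda_+^{1/2}X^\top,\qquad V_-^0(\infty)=\Lambda_-^{1/2}Y^\top$$

for some orthonormal frames $X,Y$.

The zero-target flow commutes with independent right rotations of $U$ and $V$. These rotations preserve both $Q$ and the Gaussian law. Hence, given $Q$, the frames are independent and uniform.

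For fixed $K$, Gronwall's inequality gives $\|Z-Z^0\|_F\le C_K\sqrt{p/\rho}$ at time $K/\rho$. Combining this with (25), for $t\ge K/\rho$,

$$\frac{\|Z(t)-Z^0(\infty)\|_F}{\sqrt{p\rho}}\le\frac{C_K}\rho+\frac C{\sqrt K}+C\sqrt{\frac t\rho}. \tag{26}$$

**The plateau.** Let $\Pi_U^0=I-XX^\top$ and $\Pi_V^0=I-YY^\top$. Estimating the columns of $X$ one at a time,

$$\|\Pi_U(t)-\Pi_U^0\|_F^2=2\|\Pi_U(t)X\|_F^2\le2n_\varepsilon+\frac{2\|Z(t)-Z^0(\infty)\|_F^2}{\varepsilon\rho}.$$

The same bound holds for $V$. By (26) and (b),

$$\|E(t)-\Pi_U^0F\Pi_V^0\|_F^2=o(p),\qquad1\le t=o(\rho). \tag{27}$$

Given $Q$, the mean of $\|\Pi_U^0F\Pi_V^0\|_F^2$ is $(1-H_+/p)(1-H_-/p)\|F\|_F^2$. Its variance is $O(1)$ by the Poincaré inequality on $SO(p)$. This proves (a).

**Leaving the plateau.** Let $F=I$. For $t\ge1$, Lemma 1 gives $\|A\|,\|B\|\le(\kappa+o(1))\rho$. By Lemma 2, each squared singular value $x\le1$ of $E$ satisfies

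$$\dot x\le-\frac{4-o(1)}{\kappa\rho}\,x(1-x).$$

So at time $\tau\rho$ it is at most $\frac{x(1)}{1+u(1-x(1))}+o(1)$, uniformly over these singular values. Those exceeding $1$ do not increase.

By (27) and Mirsky's inequality, the empirical distribution of the values $x(1)$ converges to the law $\nu$ of (R3), with $h=1-\phi/2$. Therefore

$$\frac{2L(\tau\rho)}p\le m+o(1),\qquad m=\int\frac{x\,d\nu(x)}{1+u(1-x)}=\frac1u\,M\Big(\frac u{1+u}\Big).$$

The equation in (R3) becomes $um^2+(1+(\phi-1)u)m=h^2$. Its positive root gives (7). As $u\to\infty$, this root tends to $(1-\phi)_+$. Monotonicity of $L$ finishes the proof of (c).

**Fixed size.** Almost surely, $n_\varepsilon=0$ for some $\varepsilon>0$ independent of $\sigma$. By (23) and (24), the rescaled weights satisfy (5) with errors tending to zero in $L^2$ on bounded intervals of $\tau$. By (26), their values at $\tau=\sigma^{-2}$ converge to the stated initial point.

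They stay in a compact set of pairs of matrices of full row rank, on which the vector field (5) is Lipschitz. Gronwall's inequality proves (d). ∎

## F Loss evolution for Point A

**Proof of Theorem 3(a).** Put $P=(A+B)/2$ and $\Omega=(I+Q^2/4)^{1/2}$. By (R2), $\|Q\|$, $\|G(0)\|$ and $\|P(0)-\rho I\|$ are bounded. Eq. (19) shows that $\|G\|$ is non-increasing and that

$$\dot P=2\Omega^2-2P^2-G-G^\top.$$

The smallest eigenvalue $\lambda\ge0$ of $P$ therefore satisfies $\dot\lambda\ge-2\lambda^2-C$. Scalar comparison gives $\lambda\ge\frac\rho{1+2\rho t}-C$. Returning to (19), we get $\|G(t)\|\le Ce^{Ct}/(1+2\rho t)$.

Let $P_*$ solve $\dot P_*=2\Omega^2-2P_*^2$ with $P_*(0)=\rho I$. Since $P_*\succeq0$,

$$\tfrac d{dt}\|P-P_*\|\le-2\lambda\|P-P_*\|+2\|G\|.$$

For fixed $t>0$, we have $\int_0^t\lambda\to\infty$ and $\int_0^t\|G\|\to0$. Hence $\|P(t)-\Omega\coth(2\Omega t)\|\to0$. Finally,

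$$2(L-L_*)=\operatorname{Tr}(P^2-\Omega^2)+2\operatorname{Tr}G,$$

and (R2) gives (8). ∎

**Proof of Theorem 3(b).** By Theorem 2(d), we may work with the slow flow. It preserves $U_+U_+^\top$ and $V_-V_-^\top$. So we can write $U_+=\Lambda_+^{1/2}X^\top$ and $V_-=\Lambda_-^{1/2}Y^\top$ with time-dependent orthonormal frames.

Put $S=X^\top Y$. Then $L-L_*=\frac12\|S\|_F^2$. In the time $\tau=t/r$, Eq. (5) becomes

$$\dot S=-\mathcal D(S-SS^\top S),\qquad\mathcal DS=r\big(\Lambda_+^{-1}S+S\Lambda_-^{-1}\big).$$

All singular values of $S$ are at most $1$, and this equation shows that they are non-increasing. Initially $S$ is a corner of a Haar orthogonal matrix. Hence $\|S(0)\|^2=O(H/p)$ and $\|S(0)\|_F^2=O(H^2/p)$.

The difference $W=S-e^{-\mathcal D\tau}S(0)$ solves $\dot W=-\mathcal DW+\mathcal D(SS^\top S)$, with $W(0)=0$. Pair this equation with $\mathcal D^{-1}W$ and integrate:

$$\int_0^\tau\|W\|_F^2\le\int_0^\tau\|SS^\top S\|_F^2=o(H^2/p).$$

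Given $Q$, the quantity $\|e^{-\mathcal D\tau}S(0)\|_F^2$ has mean

$$\frac1p\operatorname{Tr}e^{-2\tau r\Lambda_+^{-1}}\operatorname{Tr}e^{-2\tau r\Lambda_-^{-1}}.$$

Its variance is $O(H^2/p^2)$ by the Poincaré inequality. By (R2), Eq. (9) therefore holds in the sense of local $L^1$ convergence in $\tau$, after division by $H^2/p$. The loss is monotone and the limit is continuous, so the convergence holds at every $\tau>0$. ∎
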